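# Adaptive Generalized Principal Component Analysis Attains the Information Bound in Large-dimensional Matrix Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized Principal Component Analysis (GPCA) whitens a matrix time series by its row and column noise covariances. He, Hou, Liu and Wang (2024) showed that, under sparsity and growth conditions, GPCA with estimated covariances matches the oracle version that knows them. We show that this oracle can be beaten whenever the noise is not Gaussian. For serially independent noise we construct asymptotically normal estimators of the loadings, factors and common components whose variances are those of Oracle GPCA divided by the Fisher information of the standardized noise. Neither the covariances nor the noise law is known. A local minimax bound shows that these variances cannot be improved. We also remove the conditions that tie the sample size to the two dimensions: any spectral-norm consistent covariance estimators suffice, however slowly they converge. When neither dimension is comparable to the product of the other with the sample size, no sparsity is needed. The underlying linear expansions hold for serially dependent noise too.

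## 1 Introduction

The inferential theory of large factor models starts from the principal component estimator analysed by Bai (2003). That estimator ignores the covariance of the idiosyncratic errors, and Choi (2012) and Bai and Liao (2013) showed how to gain efficiency by weighting.

For matrix-valued observations, Wang et al. (2019) introduced the model
$$X_t=RF_tC^\top+E_t,\qquad t=1,\dots,T,\tag{1.1}$$
where $X_t$ is $p_1\times p_2$, the loadings $R$ and $C$ have $k_1$ and $k_2$ columns, and $F_t$ is the factor matrix. Limiting distributions were obtained by Chen and Fan (2023) for $\alpha$-PCA and by Yu et al. (2022) for projected estimation. Xu et al. (2025) and Barigozzi and Trapin (2025) study Gaussian quasi-likelihoods, and Agterberg and Zhang (2024) give entrywise inference for low-rank tensors with independent heteroscedastic noise.

He et al. (2024) take the noise to be separable,
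$$E_t=U^{1/2}E_t^*V^{1/2},\tag{1.2}$$
with symmetric square roots. Their main result (Theorem 3.2 there) assumes that $U$ and $V$ are sparse and that $E_t^*$ has i.i.d. sub-Gaussian entries. It states that data-driven GPCA has the same limiting distributions as Oracle GPCA. Up to rotation, the $i$th row of $R$ is estimated with covariance $u_{ii}\Sigma_1^{-1}/(Tp_2)$, where $\Sigma_1=\lim T^{-1}\sum_tF_tF_t^\top$. Normality of the row loadings, the column loadings and the factors requires, respectively,
$$Tp_2\ll\min\{T^2p_1^2,p_1^2p_2^2\},\qquad Tp_1\ll\min\{T^2p_2^2,p_1^2p_2^2\},\qquad p_1p_2\ll\min\{Tp_1^2,Tp_2^2\}.\tag{1.3}$$

This leaves two gaps. Whitening uses only second moments, so it need not be efficient when the entries of $E_t^*$ are not Gaussian. Moreover, (1.3) excludes long samples and very unbalanced matrices. Closing the first gap makes the second harder, because a nonlinear score evaluated at residuals has incidental parameter biases of every order.

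Our contributions are as follows. Let $\mathcal I\in[1,\infty]$ be the Fisher information of an entry of $E_t^*$; it equals one only for Gaussian noise.

1. For serially independent noise, we divide every Oracle GPCA variance by $\mathcal I$, without knowing $U$, $V$ or the noise law (Theorem 3.2).
2. We dispense with (1.3). Consistent estimators of $U$ and $V$ are enough, and we provide them without sparsity when $p_1\ll Tp_2$ and $p_2\ll Tp_1$ (Theorem 3.1).
3. We prove that the new variances are optimal, even among procedures that know $U$, $V$ and the noise law (Theorem 3.3).

Several ideas are borrowed. Adaptation to an unknown error law goes back to Stone (1975) and Bickel (1982), and adaptation through a growing set of moments to Newey (1988). Applying the score entrywise to improve PCA appears in Lesieur et al. (2015) and Perry et al. (2018). The closest result of this kind is that of Montanari et al. (2018), who adapt to the noise density for a single matrix with i.i.d. noise, comparable dimensions and small signal entries. They study operator-norm risk and subspace recovery rather than limiting distributions. Multiplying independent estimates to remove the bias of a polynomial is used by Koltchinskii and Li (2023), and is related to the higher-order orthogonal moments of Bonhomme et al. (2026). We also use a smallest generalized eigenvalue, as in Anderson and Rubin (1949), and held-out variables as instruments, as in Madansky (1964). To our knowledge, the information bound has not previously been attained in (1.1)–(1.2) for an unknown non-Gaussian noise law, with or without (1.3).

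Section 2 develops a debiased projection step. Section 3 gives the data-driven estimators and the main theorems, and Section 4 discusses their limits. All proofs are in the supplementary material that follows.

**Notation.** Put $p=p_1p_2$ and $[n]=\{1,\dots,n\}$. Rows $A_{i\cdot}$ are written as column vectors. The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\circ$ denote the spectral norm, the Frobenius norm and the entrywise product. Scalar functions act entrywise. We write $\langle\cdot\rangle$ for the average over the block of dates in use. The vector $e_s=\operatorname{Vec}(E_s^*)$ has entries $e_{s,a}$, and we call $a\in[p]$ a cell. The relation $\lesssim$ hides a constant free of $T,p_1,p_2$. Limits are taken along an arbitrary sequence with $\min\{T,p_1,p_2\}\to\infty$, with $k_1,k_2$ known and fixed.

## 2 Methodology

### 2.1 Debiased Projection

Let $A$ ($p_1\times k_1$) and $B$ ($p_2\times k_2$) have orthonormal columns that approximately span the loading spaces. On a block of dates $\mathcal B$, both raw and whitened observations can be written as
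$$Y_s=\sqrt p\,PG_sQ^\top+N_s,\qquad N_s=L_1E_s^*L_2^\top,\qquad A^\top P=I,\quad B^\top Q=I.\tag{2.1}$$
Consider
$$J_1=\langle Y_sBB^\top Y_s^\top\rangle,\qquad J_2=\langle Y_sY_s^\top\rangle/p_2 .$$
By separability, the noise contributes a multiple of the same matrix $L_1L_1^\top$ to both expectations. Hence it cancels exactly in $\mathbb EJ_1-\tau\mathbb EJ_2$ for one scalar $\tau$. This scalar can be estimated from only $k_1+1$ rows of the data.

**Algorithm 1 (Debiased Projection).** Input: $\{Y_s\}_{s\in\mathcal B}$, $A$, $B$.

1. Let $\hat\tau$ be the minimum of $x^\top J_1x/x^\top J_2x$ over nonzero $x$ in the span $\mathcal X$ of the first $k_1+1$ coordinate vectors.
2. Put $\hat J=(J_1-\hat\tau J_2)/p$ and output $\hat P=\hat JA(A^\top\hat JA)^{-1}$.
3. Obtain $\hat Q$ in the same way from the transposed data.

Throughout, an estimator is set to zero if its definition requires an inverse or a square root that does not exist.

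### 2.2 Theoretical Results

Let $R^*=U^{-1/2}R$ and $C^*=V^{-1/2}C$, and let $K$ be a fixed constant.

**Assumption 2.1 (Factor Matrix).** The factors are independent of the noise. There are positive definite $\Sigma_1,\Sigma_2$ such that, for every $x\in(0,1]$,
$$T^{-1}\sum_{s\le xT}\big(F_s,\;F_sF_s^\top,\;F_s^\top F_s\big)\xrightarrow{p}(0,\;x\Sigma_1,\;x\Sigma_2).$$

**Assumption 2.2 (Loading and Covariance Matrices).** The entries of $R^*$ and $C^*$ are bounded by $K$, and $R^{*\top}R^*/p_1\to I$, $C^{*\top}C^*/p_2\to I$. The eigenvalues of $U$ and $V$ lie in $[1/K,K]$, and $\operatorname{Tr}V=p_2$.

**Assumption 2.3 (Noise).**

1. For each $s$, the entries of $E_s^*$ are independent copies of a variable $\varepsilon$ with law $\nu$, mean zero, variance one and $\mathbb E\exp(|\varepsilon|/K)\le K$.
2. The maximal-correlation and absolute-regularity coefficients $\rho(\cdot)$ and $\beta(\cdot)$ of $\{E_s^*\}$ satisfy $\sum_{k\ge1}\rho(k)\le K$ and $T\beta(\ell)\to0$ for some integer $1\le\ell=o(\min\{T,p_1,p_2\})$.

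Assumption 2.1 holds for any centred stationary ergodic factor process with nonsingular $\Sigma_1,\Sigma_2$ that is independent of the noise. Distinct eigenvalues are not needed. The trace condition only fixes the scale of $V\otimes U$ between its two factors. Assumption 2.3(1) weakens the sub-Gaussian condition of He et al. (2024). Assumption 2.3(2) holds with $\ell=1$ under serial independence and with bounded $\ell$ under finite-range dependence. For independent Gaussian AR(1) entries it holds when $\log(Tp)=o(\min\{T,p_1,p_2\})$.

**Theorem 2.1.** Let Assumption 2.3 hold and $|\mathcal B|\asymp T$. In (2.1), let $A,B,P,Q,G_s,L_1,L_2$ be non-random, and put $\Omega_1=\langle G_sG_s^\top\rangle$ and $\Omega_2=\langle G_s^\top G_s\rangle$. Suppose that $P,Q,L_1^{\pm1},L_2^{\pm1},\Omega_1^{\pm1},\Omega_2^{\pm1}$ have bounded norms. Then there is an event $\mathcal G$, determined by the block and with probability tending to one, such that
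$$\sup_{\|x\|=1}\mathbb E\big\{\|(\hat P-P)^\top x\|^2\,1_{\mathcal G}\big\}\lesssim\frac1{Tp}.\tag{2.2}$$
For every bounded non-random $x$,
$$x^\top(\hat P-P)=p^{-1/2}\big\langle x^\top(I-PA^\top)N_sBG_s^\top\big\rangle\Omega_1^{-1}+o_p\big((Tp)^{-1/2}\big).\tag{2.3}$$
The transposed statements hold for $\hat Q$.

The theorem needs neither (1.3) nor any estimate of the noise covariances. Bound (2.2) controls bias and variance together in every direction, which is what the nonlinear correction below requires.

## 3 Data-driven Adaptive Generalized Principal Component Analysis

### 3.1 Whitening

The procedure has one tuning integer $m\ge2$. Put $b=\lfloor T/(7m^2)\rfloor$ and $n=T-(4m+6)b$, so that $n\ge(1-1/m)T$. The dates $[n]$ form the *main block*. Cut the remaining dates into $4m+6$ consecutive stretches of length $b$, and discard the first, third, fifth and so on. The others are the *training blocks* $\mathcal B_{-2},\mathcal B_{-1},\dots,\mathcal B_{2m}$.

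**Algorithm 2 (Debiased GPCA).**

1. On $\mathcal B_{-2}$, let $A_0$ and $B_0$ contain the leading $k_1$ and $k_2$ eigenvectors of $\langle X_sX_s^\top\rangle$ and $\langle X_s^\top X_s\rangle$.
2. On $\mathcal B_{-1}$, apply Algorithm 1 to $X_s$ with $A_0,B_0$. Let $\Pi_1,\Pi_2$ be the orthogonal projections onto the orthogonal complements of the column spaces of the two outputs.
3. On $\mathcal B_0$, put $\hat U=\langle X_s\Pi_2X_s^\top\rangle/p_2$, and let $\hat V$ be $\langle X_s^\top\Pi_1X_s\rangle$ rescaled to have trace $p_2$.
4. Put $Z_s=\hat U^{-1/2}X_s\hat V^{-1/2}$. Let $A$ and $B$ be orthonormal bases of the column spaces of $\hat U^{-1/2}A_0$ and $\hat V^{-1/2}B_0$.
5. On the main block, apply Algorithm 1 to $Z_s$ with $A,B$. Output
$$\hat R=\sqrt{p_1}\,\hat U^{1/2}\hat P,\qquad \hat C=\sqrt{p_2}\,\hat V^{1/2}\hat Q,\qquad \hat F_s=A^\top Z_sB/\sqrt p,$$
together with $\hat\Omega_1=\langle\hat F_s\hat F_s^\top\rangle$ and $\hat\Omega_2=\langle\hat F_s^\top\hat F_s\rangle$.

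Write $\gamma_1=\ell p_1/(Tp_2)$ and $\gamma_2=\ell p_2/(Tp_1)$.

**Theorem 3.1.** Let Assumptions 2.1–2.3 hold, let $m$ be fixed, and suppose $\gamma_1+\gamma_2\to0$. There are scalars $c_1,c_2\xrightarrow{p}1$ such that
$$\delta:=\|\hat U-c_1U\|+\|\hat V-c_2V\|=O_p\big(\sqrt{\gamma_1}+\sqrt{\gamma_2}+T^{-1}\big).$$

No sparsity is used. For given $p_1,p_2,\ell$ the bound vanishes as $T$ grows, whereas the rate in Theorem 3.1 of He et al. (2024) contains a power of $(p_1p_2)^{-1/2}$. For very unbalanced matrices we allow any other consistent estimators.

**Assumption 3.1 (Estimable Covariances).** One of the following holds.

- (a) $\gamma_1+\gamma_2\to0$.
- (b) Estimators computed from $\mathcal B_0$ are available with $\|\hat U-U\|+\|\hat V-V\|=o_p(1)$ for each fixed $m$. They replace those of step 3 when $T<p$.

Under the conditions of Theorem 3.1 of He et al. (2024), their thresholding estimators, with $\hat V$ rescaled to trace $p_2$, satisfy (b) whenever the rates there tend to zero. If $T\ge p$, then $\gamma_1+\gamma_2=o(p/T)$ and Theorem 3.1 applies. Taking $c_1=c_2=1$ for the estimators in (b), we therefore have in every case
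$$\delta=o_p\big(\min\{1,\sqrt{p/T}\}\big).\tag{3.1}$$

### 3.2 Score Correction

If $\nu$ has an absolutely continuous density $g$, put $\varsigma=-g'/g$ and $\mathcal I=\mathbb E\varsigma(\varepsilon)^2$. Otherwise put $\mathcal I=\infty$. Let $\psi^*=\varsigma/\mathcal I$ when $\mathcal I<\infty$, and $\psi^*=0$ when $\mathcal I=\infty$.

We approximate $\psi^*$ by polynomials. Let $\mu_k=\mathbb E\varepsilon^k$, $\chi_k(x)=x^k-k\mu_{k-1}x$ and $\chi=(\chi_2,\dots,\chi_m)^\top$. Define
$$\psi_m(x)=x+\phi_m(x),\qquad \phi_m=\theta^\top\chi,\qquad \theta=-\{\operatorname{Cov}(\chi(\varepsilon))+I/m\}^{-1}\operatorname{Cov}(\chi(\varepsilon),\varepsilon).\tag{3.2}$$
Thus $\theta$ minimizes $\operatorname{Var}\{\varepsilon+\theta^\top\chi(\varepsilon)\}+\|\theta\|^2/m$, and $\mathbb E\phi_m'(\varepsilon)=0$. Both $\phi_m$ and $\operatorname{Var}\psi_m(\varepsilon)$ are explicit functions of $\mu_1,\dots,\mu_{2m}$.

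Two devices prevent bias. First, we evaluate a polynomial $\phi$ of degree at most $2m$ at several residuals at once, through its *polar form* $\phi^\circ(x_1,\dots,x_{2m})$. This is obtained by replacing each power $x^k$ by the average of all products of $k$ distinct arguments. Second, we multiply the result by a factor estimate computed from different cells.

**Algorithm 3 (Adaptive GPCA).**

1. For $l\in[2m]$, apply Algorithm 1 to $Z_s$ on $\mathcal B_l$ with $A,B$. Put $\Lambda_l=\hat Q_l\otimes\hat P_l$ and $\Psi=B\otimes A$.
2. Independently of the data, draw $M=\operatorname{diag}(M_1,\dots,M_p)$ with i.i.d. entries in $\{0,1\}$ and $\Pr(M_a=0)=1/m$.
3. For $s\in[n]$, with $z_s=\operatorname{Vec}(Z_s)$, put
$$r_s^{(l)}=z_s-\Lambda_l(\Psi^\top M\Lambda_l)^{-1}\Psi^\top Mz_s,\qquad \operatorname{Vec}(\check F_s)=m\Psi^\top(I-M)z_s/\sqrt p .$$
For a polynomial $\phi$, write $\phi_s^\circ=\phi^\circ(r_s^{(1)},\dots,r_s^{(2m)})\in\mathbb R^p$.
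4. For $k\le2m$, let $\hat\mu_k$ be the average of the entries of $(x^k)_s^\circ$ over cells and over $s\in[n]$. Substitute these moments to obtain $\hat\phi$ from $\phi_m$ and $\hat\sigma^2$ from $\operatorname{Var}\psi_m(\varepsilon)$.
5. Define the $p_1\times p_2$ matrices $\Phi_s$ by $\operatorname{Vec}(\Phi_s)=M(\hat\phi_s^\circ-\langle\hat\phi_s^\circ\rangle)$. Output
$$\tilde R=\hat R+\frac{\hat U^{1/2}\langle\Phi_sB\check F_s^\top\rangle\hat\Omega_1^{-1}}{\sqrt{p_2}},\qquad \tilde C=\hat C+\frac{\hat V^{1/2}\langle\Phi_s^\top A\check F_s\rangle\hat\Omega_2^{-1}}{\sqrt{p_1}},\qquad \tilde F_s=\hat F_s+\frac{A^\top\Phi_sB}{\sqrt p}.$$

### 3.3 Theoretical Results

Fix non-random indices $i,j$ and $t\le T/2$, with $\|R_{i\cdot}\|+\|C_{j\cdot}\|\le K$. Later dates are handled by reversing time. The rotations are
$$H_R=\sqrt{p_1}\,(A^\top\hat U^{-1/2}R)^{-1},\qquad H_C=\sqrt{p_2}\,(B^\top\hat V^{-1/2}C)^{-1}.$$
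For a date $s$ and a cell $a=(i',j')$, define
$$\tilde{\mathcal E}=\begin{pmatrix}\sqrt{Tp_2/u_{ii}}\;\Sigma_1^{1/2}(H_R^{-\top}\tilde R_{i\cdot}-R_{i\cdot})\\[2pt] \sqrt{Tp_1/v_{jj}}\;\Sigma_2^{1/2}(H_C^{-\top}\tilde C_{j\cdot}-C_{j\cdot})\\[2pt] \sqrt p\;\operatorname{Vec}(H_R\tilde F_tH_C^\top-F_t)\end{pmatrix},\qquad
\lambda_{s,a}=\begin{pmatrix}(U^{1/2})_{ii'}\,\Sigma_1^{-1/2}F_sC^*_{j'\cdot}/\sqrt{u_{ii}Tp_2}\\[2pt] (V^{1/2})_{jj'}\,\Sigma_2^{-1/2}F_s^\top R^*_{i'\cdot}/\sqrt{v_{jj}Tp_1}\\[2pt] 1\{s=t\}\,(C^*_{j'\cdot}\otimes R^*_{i'\cdot})/\sqrt p\end{pmatrix}.$$
Define $\hat{\mathcal E}$ in the same way from $\hat R,\hat C,\hat F_t$. For $\psi\in L^2(\nu)$, let $\psi^c=\psi-\mathbb E\psi(\varepsilon)$ and
$$\mathcal L(\psi)=\sum_{s\le T}\sum_{a\le p}\lambda_{s,a}\,\psi^c(e_{s,a}).$$
For the identity function, $\mathcal L(\mathrm{id})$ collects the standardized leading terms of Oracle GPCA.

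**Theorem 3.2.** Let Assumptions 2.1–2.3 and 3.1 hold with $\nu$ fixed. There is a sequence $\bar m\to\infty$ such that the following statements hold whenever $m\to\infty$ and $m\le\bar m$.

1. We have $H_R^\top H_R\xrightarrow{p}I$, $H_C^\top H_C\xrightarrow{p}I$, and
$$\hat{\mathcal E}=\mathcal L(\mathrm{id})+o_p(1),\qquad \tilde{\mathcal E}=\mathcal L(\psi^*)+o_p(1).$$
Moreover $\hat\sigma^2\xrightarrow{p}1/\mathcal I$, $\hat u_{ii}-u_{ii}\xrightarrow{p}0$ and $H_R\hat\Omega_1H_R^\top\xrightarrow{p}\Sigma_1$, and likewise for columns.

2. If the $E_s^*$ are serially independent, then $\hat{\mathcal E}\xrightarrow{d}\mathcal N(0,I)$ and $\tilde{\mathcal E}\xrightarrow{d}\mathcal N(0,\mathcal I^{-1}I)$. In particular,
$$\sqrt{Tp_2/u_{ii}}\,\big(H_R^{-\top}\tilde R_{i\cdot}-R_{i\cdot}\big)\xrightarrow{d}\mathcal N\big(0,\;\mathcal I^{-1}\Sigma_1^{-1}\big).$$
The limits for the factor block hold without serial independence.

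3. Suppose that the noise is serially independent and that $\|F_t\|$, $\|F_tC_{j\cdot}\|^{-1}$ and $\|F_t^\top R_{i\cdot}\|^{-1}$ are $O_p(1)$. Then $S_t=RF_tC^\top$ and $\tilde S_t=\tilde R\tilde F_t\tilde C^\top$ satisfy $(\tilde S_{t,ij}-S_{t,ij})/\omega\xrightarrow{d}\mathcal N(0,\mathcal I^{-1})$, where
$$\omega^2=\frac{u_{ii}\,C_{j\cdot}^\top F_t^\top\Sigma_1^{-1}F_tC_{j\cdot}}{Tp_2}+\frac{v_{jj}\,R_{i\cdot}^\top F_t\Sigma_2^{-1}F_t^\top R_{i\cdot}}{Tp_1}+\frac{\|R_{i\cdot}\|^2\|C_{j\cdot}\|^2}{p_1p_2}.$$

The sequence $\bar m$ need not depend on the unknown parameters. Take any family of models such that every sequence drawn from it satisfies the assumptions, with $\nu$ allowed to vary. Then one sequence $\bar m$ serves the whole family.

Part 1 makes inference feasible. For instance, with serially independent noise and $\mathcal I<\infty$,
$$\frac{Tp_2}{\hat\sigma^2\hat u_{ii}}(\tilde R_{i\cdot}-H_R^\top R_{i\cdot})^\top\hat\Omega_1(\tilde R_{i\cdot}-H_R^\top R_{i\cdot})\xrightarrow{d}\chi^2_{k_1}.$$
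When $\mathcal I=\infty$, the errors are of smaller order than those of Oracle GPCA.

**Example 1.** Let the noise be serially independent. The ratio of our variances to those of Oracle GPCA is $1/2$ for Laplace noise and about $0.73$ for a density proportional to $\exp(-cx^4)$. For uniform noise it is zero. The last two laws are sub-Gaussian, so they lie within the setting of He et al. (2024).

The rates improve as well. If $p_1=p_2=d$ and $T=d^4$, their theorem gives a loading error $O_p(d^{-2})$ for sparse covariances, with no limit law. Theorem 3.2 gives a normal limit at rate $d^{-5/2}$ for arbitrary well-conditioned covariances.

For the lower bound, let $h=(h_1,h_2,h_3)\in\mathbb R^{k_1+k_2+k_1k_2}$. Let $\mathbb P_h$ be the law of the sample after the changes
$$R\mapsto R+\frac{U_{\cdot i}h_1^\top\Sigma_1^{-1/2}}{\sqrt{u_{ii}Tp_2}},\qquad C\mapsto C+\frac{V_{\cdot j}h_2^\top\Sigma_2^{-1/2}}{\sqrt{v_{jj}Tp_1}},\qquad \operatorname{Vec}(F_t)\mapsto\operatorname{Vec}(F_t)+\frac{h_3}{\sqrt p}.$$
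Then $h$ is exactly the change in $(R_{i\cdot},C_{j\cdot},F_t)$ on the scale of $\tilde{\mathcal E}$. This submodel has no rotational ambiguity.

**Theorem 3.3.** In the setting of Theorem 3.2, let the factors be non-random, the noise serially independent and $\mathcal I<\infty$. Let $W$ be a bounded, uniformly continuous, nonnegative, symmetric loss with convex sublevel sets. Every estimator $\hat h$, even one that uses $U,V,\nu$ and the unperturbed $R,C,\{F_s\}$, satisfies
$$\lim_{r\to\infty}\liminf\sup_{\|h\|\le r}\mathbb E_hW(\hat h-h)\ \ge\ \mathbb EW(\mathcal Z),\qquad \mathcal Z\sim\mathcal N(0,\mathcal I^{-1}I).$$
Equality holds for $\hat h=\tilde{\mathcal E}$, evaluated at the unperturbed parameters. Under the conditions of Theorem 3.2(3), the corresponding bound with $\mathcal Z\sim\mathcal N(0,\mathcal I^{-1})$ holds for the error of any estimator of $S_{t,ij}$ divided by $\omega$.

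Oracle GPCA therefore attains the information bound only when the noise is Gaussian.

## 4 Discussion

With serially independent noise, the loadings, factors and common components can be estimated as precisely as if both covariances and the noise law were known. The relative sizes of $T,p_1,p_2$ then matter only through the existence of consistent covariance estimators.

The result has limits. Unlike He et al. (2024), we take the factors to be independent of the noise, use $\rho$- and $\beta$-mixing in place of strong mixing, and assume that the two target loading rows are bounded. Like their data-driven theorem, ours uses i.i.d. entries behind the symmetric roots in (1.2); their oracle theorems do not. Under serial dependence we prove the expansions and the factor limit, but not efficiency. The theory is asymptotic, $m$ must grow slowly, and we report no numerical study. A finite-sample rule for $m$, and noise with only finitely many moments, remain open.

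## Supplementary Material

### A.1 Preliminaries

Assumption 2.3 gives $\|x^\top e_s\|_{L^q}\lesssim\|x\|$ for every fixed $q$, and $\operatorname{Var}(e_s^\top\Xi e_s)\lesssim\|\Xi\|_F^2$. If $y_s$ is a square-integrable function of $e_s$, summability of $\rho$ gives
$$\operatorname{Var}\Big(\sum_sy_s\Big)\le(1+2K)\sum_s\operatorname{Var}(y_s).\tag{A.1}$$

Until the last step of Section A.5, $m$ is fixed, constants may depend on it, and $\nu$ may vary along the sequence. We make two reductions.

First, the blocks are separated by $b\ge\ell$ dates for large $T$. Their joint noise law is within total variation $(2m+3)\beta(b)\to0$ of the product of its marginals. We therefore treat the blocks as independent.

Second, finitely many $o_p(1)$ quantities are bounded by a deterministic null sequence on events of probability tending to one. When we condition on such quantities, we may thus treat them as non-random and $o(1)$. In particular we condition on the factors. Applying Assumption 2.1 on a fine partition of $[0,1]$ gives $\max_s\|F_s\|^2/T\to0$. Consequently, on each block, $\langle F_s\rangle\to0$, $\langle F_sF_s^\top\rangle\to\Sigma_1$ and $\langle F_s^\top F_s\rangle\to\Sigma_2$.

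**Lemma A.1.** We have $\operatorname{Var}\psi_m(\varepsilon)\le1$. For fixed $\nu$, $\operatorname{Var}\psi_m(\varepsilon)\to1/\mathcal I$ and $\psi_m^c\to\psi^*$ in $L^2(\nu)$ as $m\to\infty$. Also $\mathcal I\ge1$, with equality only for Gaussian $\nu$.

*Proof.* Comparison with $\theta=0$ gives the first claim. Call a polynomial $\psi$ admissible if $\mathbb E\psi'(\varepsilon)=1$, and let $v_*$ be the infimum of $\operatorname{Var}\psi(\varepsilon)$ over admissible $\psi$. Up to a constant, each admissible polynomial has the form $x+\theta^\top\chi$ for large $m$, and its penalty tends to zero. Hence $\operatorname{Var}\psi_m(\varepsilon)\to v_*$.

If $\mathcal I<\infty$, integration by parts gives $\mathbb E\psi'=\mathbb E\psi\varsigma$ for all polynomials. So every admissible $\psi$ satisfies
$$\|\psi^c-\psi^*\|_{L^2}^2=\operatorname{Var}\psi-1/\mathcal I .$$
Polynomials are dense in $L^2(\nu)$ because $\nu$ has an exponential moment. Thus $v_*=1/\mathcal I$ and $\psi_m^c\to\psi^*$. Taking $\psi=\mathrm{id}$ gives $\mathcal I\ge1$, with equality only if $\varsigma(x)=x$.

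It remains to show that $v_*>0$ implies $\mathcal I<\infty$. In that case $\psi\mapsto\mathbb E\psi'$ is bounded on polynomials in the $L^2(\nu)$ norm. So there is $\varsigma_0\in L^2(\nu)$ with $\mathbb E\psi'=\mathbb E\psi\varsigma_0$. The functions $z\,\mathbb E\exp(z\varepsilon)$ and $\mathbb E\varsigma_0(\varepsilon)\exp(z\varepsilon)$ are analytic on $|\operatorname{Re}z|<1/(2K)$ and have the same Taylor coefficients at zero. They therefore agree on the imaginary axis, which says that the distributional derivative of $\nu$ is $-\varsigma_0\nu$. Hence $\nu$ has an absolutely continuous density with score $\varsigma_0$. ∎

**Lemma A.2.** Let $N,N'$ be non-random $p\times p$ matrices of bounded norm, and let $\phi$ have bounded degree and coefficients. For non-random $w$,
$$\operatorname{Var}\big[w^\top\{\phi(Ne_s)-\phi(N'e_s)\}\big]\lesssim\|w\|^2\|N-N'\|^2 .$$

*Proof.* By telescoping, it suffices to show that the covariance matrix of $(N_1e_s)\circ\dots\circ(N_ke_s)$ has norm $\lesssim\prod_l\|N_l\|^2$.

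Expand its $(a,a')$ entry by the moment–cumulant formula. This gives a sum over partitions of $2k$ linear forms, $k$ at cell $a$ and $k$ at cell $a'$. Only partitions with no singleton, and with some part meeting both cells, contribute. A part consisting of the forms $\mathcal S$ at $a$ and $\mathcal S'$ at $a'$ contributes a cumulant of $\nu$ times
$$\sum_{d\le p}\ \prod_{l\in\mathcal S}(N_l)_{ad}\prod_{l\in\mathcal S'}(N_l)_{a'd}.$$
If both sets are nonempty, this is the $(a,a')$ entry of $(\circ_{l\in\mathcal S}N_l)(\circ_{l\in\mathcal S'}N_l)^\top$. If $\mathcal S'$ is empty, it depends only on $a$ and is at most $\prod_{l\in\mathcal S}\|N_l\|$ in absolute value, by Cauchy–Schwarz. The case of empty $\mathcal S$ is symmetric.

Each partition thus contributes a nonempty entrywise product of matrices of the first kind, multiplied on both sides by diagonal matrices. Schur's inequality $\|X\circ Y\|\le\|X\|\|Y\|$ completes the proof. ∎

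### A.2 Proof of Theorem 2.1

Put $U_0=L_1L_1^\top$, $V_0=L_2L_2^\top$, $\Omega'=\langle G_sQ^\top QG_s^\top\rangle$ and $\tau=p_2\operatorname{Tr}(B^\top V_0B)/\operatorname{Tr}V_0\asymp1$. Since $\mathbb EN_s\Xi N_s^\top=\operatorname{Tr}(\Xi V_0)U_0$,
$$\mathbb EJ_1=pP\Omega_1P^\top+\operatorname{Tr}(B^\top V_0B)U_0,\qquad \mathbb EJ_2=p_1P\Omega'P^\top+(\operatorname{Tr}V_0/p_2)U_0 .$$
Therefore $\mathbb EJ_1-\tau\mathbb EJ_2=pP(\Omega_1-\tau\Omega'/p_2)P^\top$. For large $p_2$ this matrix is positive semidefinite of rank $k_1$, so it annihilates a nonzero vector of $\mathcal X$. Hence $\tau$ is the minimum over $\mathcal X$ of $x^\top\mathbb EJ_1x/x^\top\mathbb EJ_2x$.

For $k=1,2$, write $x^\top J_kx=\langle\|a_s+\xi_s\|^2\rangle$, where $a_s$ is the signal part and $\xi_s$ the noise part. Then
$$\operatorname{Var}\|a_s+\xi_s\|^2\lesssim\|a_s\|^2\|x\|^2+\|x\|^4,\qquad x^\top\mathbb EJ_kx\gtrsim\langle\|a_s\|^2\rangle+\|x\|^2 .$$
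By (A.1), $\operatorname{Var}(x^\top J_kx)\lesssim(x^\top\mathbb EJ_kx)^2/T$. Polarizing in a basis of $\mathcal X$ that is orthonormal for $\mathbb EJ_k$ gives
$$\sup_{0\ne x\in\mathcal X}\Big|\frac{x^\top J_kx}{x^\top\mathbb EJ_kx}-1\Big|=O_p(T^{-1/2}).$$
Thus $\hat\tau-\tau=O_p(T^{-1/2})$.

Next,
$$\hat J=P\Big(\Omega_1-\frac{\hat\tau\Omega'}{p_2}\Big)P^\top+\frac{J_1-\mathbb EJ_1}{p}-\hat\tau\,\frac{J_2-\mathbb EJ_2}{p}+\frac{(\tau-\hat\tau)\operatorname{Tr}V_0}{p\,p_2}\,U_0.\tag{A.2}$$
For unit vectors $x,y$, separate the terms that are linear and quadratic in the noise and apply (A.1):
$$\operatorname{Var}\frac{x^\top J_1y}{p}\lesssim\frac1{Tp}+\frac1{Tp^2},\qquad \operatorname{Var}\frac{x^\top J_2y}{p}\lesssim\frac1{Tpp_2^2}+\frac1{Tp^2p_2}.\tag{A.3}$$
In particular $A^\top\hat JA=\Omega_1+o_p(1)$. Let $\mathcal G$ be the event on which $\|(A^\top\hat JA)^{-1}\|\le2\|\Omega_1^{-1}\|$ and $|\hat\tau-\tau|\le\min\{1,\sqrt{p/T}\}$. Its probability tends to one.

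With $\Pi=I-PA^\top$ we have $\Pi P=0$ and
$$\hat P-P=\Pi\hat JA(A^\top\hat JA)^{-1}.$$
The first term of (A.2) drops out. On $\mathcal G$ the last has norm $\lesssim(Tp)^{-1/2}$, so (A.3) gives (2.2).

The last two terms of (A.2) contribute $o_p((Tp)^{-1/2})$ to $x^\top\Pi\hat JA$. So does the quadratic part of the second term. Its linear part contributes $p^{-1/2}\langle x^\top\Pi N_sBG_s^\top\rangle$, which proves (2.3). ∎

### A.3 Proof of Theorem 3.1

*Initial spaces.* On $\mathcal B_{-2}$, the signal part of $\langle X_sX_s^\top\rangle/p$ has the same column space as $R$, and its nonzero eigenvalues are of order one. The noise part has mean $U/p_1$. By (A.1), the centred terms have Frobenius norm $O_p((Tp_2)^{-1/2})$. The Davis–Kahan theorem shows that the span of $A_0$ is consistent for that of $R$, and likewise for $B_0$ and $C$. This step does not use $\gamma_1+\gamma_2\to0$.

Conditionally on $A_0,B_0$, Theorem 2.1 applies on $\mathcal B_{-1}$ with
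$$P=R(A_0^\top R)^{-1},\qquad Q=C(B_0^\top C)^{-1},\qquad G_s=A_0^\top RF_sC^\top B_0/\sqrt p .$$
Summing (2.2) over coordinate vectors gives $\|\hat Q-Q\|_F^2=O_p(1/(Tp_1))$. Since $\Pi_2C=\Pi_2(Q-\hat Q)B_0^\top C$, we obtain $\|\Pi_2C\|^2=O_p(p_2/(Tp_1))$.

*Signal and cross terms.* Condition on $\Pi_2$. The signal term of $\hat U$ has norm $\lesssim p_1\|\Pi_2C\|^2/p_2=O_p(1/T)$. By (A.1), the cross terms have norm at most
$$2p_2^{-1}\|R\|\,\|\langle E_s\Pi_2CF_s^\top\rangle\|_F=O_p\big(T^{-1}\sqrt{p_1/p_2}\big)=O_p(\sqrt{\gamma_1}).$$

*Noise term.* Its mean is $c_1U$, where $c_1=\operatorname{Tr}(\Pi_2V)/p_2\to1$. We use Theorem 1.1 of Vershynin (2011): if $Z$ is $N\times d$ with independent centred entries and bounded fifth moments, and $\Upsilon$ is a non-random $d'\times N$ matrix, then $\mathbb E\|\Upsilon Z\|\lesssim\|\Upsilon\|(\sqrt d+\sqrt{d'})$.

Let $Z$ now be $d\times N$ with i.i.d. entries of law $\nu$, and let $\|\Xi\|\lesssim1$. We claim that
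$$\mathbb E\|Z\Xi Z^\top-\operatorname{Tr}(\Xi)I\|\lesssim\sqrt{dN}+d.\tag{A.4}$$
Each diagonal entry is centred with variance $\lesssim N$, so the diagonal part contributes $\lesssim\sqrt{dN}$. The off-diagonal part equals $4\mathbb E_\Delta\{\Delta Z\Xi Z^\top(I-\Delta)\}$, where $\Delta$ is diagonal with independent fair $0/1$ entries. Given $\Delta$, the matrices $\Delta Z$ and $(I-\Delta)Z$ are independent. Two applications of Vershynin's bound give $\sqrt d\,\mathbb E\|Z\|\lesssim\sqrt d(\sqrt d+\sqrt N)$, which proves (A.4).

Split $\mathcal B_0$ into residue classes modulo $\ell$. By the coupling lemma of Berbee (1979), $r$ noise matrices at dates at least $\ell$ apart agree with independent matrices having the same marginal laws, except with probability at most $r\beta(\ell)$. The total failure probability is at most $T\beta(\ell)\to0$.

Apply (A.4) in each class, with $d=p_1$, $N\lesssim Tp_2/\ell$ and $\Xi=I\otimes V^{1/2}\Pi_2V^{1/2}$. Summing over the classes and dividing by $bp_2$ bounds the centred noise term by $O_p(\sqrt{\gamma_1}+\gamma_1)$.

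Symmetrically, $\langle X_s^\top\Pi_1X_s\rangle/p_1=c'V+O_p(\sqrt{\gamma_2}+1/T)$, with $c'=\operatorname{Tr}(\Pi_1U)/p_1\asymp1$. Rescaling to trace $p_2$ finishes the proof. ∎

### A.4 Expansion of the Score Correction

Condition on $\mathcal B_{-2},\mathcal B_{-1},\mathcal B_0$. The whitened data satisfy (2.1) with
$$L_1=\hat U^{-1/2}U^{1/2},\quad L_2=\hat V^{-1/2}V^{1/2},\quad P=\frac{\hat U^{-1/2}RH_R}{\sqrt{p_1}},\quad Q=\frac{\hat V^{-1/2}CH_C}{\sqrt{p_2}},\quad G_s=H_R^{-1}F_sH_C^{-\top}.$$
Put $L=L_2\otimes L_1$ and $c_0=(c_1c_2)^{-1/2}$. The inverse square root is Lipschitz in spectral norm on well-conditioned positive definite matrices. Hence $L_1-I$ and $L_2-I$ are $o(1)$ in norm, and $\|L-c_0I\|\lesssim\delta$. Consistency of $A_0$ and Assumption 2.2 give
$$H_R^\top H_R\to I,\qquad \|P-A\|\to0,\qquad \|A-R^*H_R/\sqrt{p_1}\|\to0,\tag{A.5}$$
and the same holds for columns. On each block, $\Omega_1=H_R^{-1}\Sigma_1H_R^{-\top}+o(1)$, and similarly for $\Omega_2$.

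Let $\Lambda=Q\otimes P$. Then $\Psi^\top\Lambda=I$, and $\max_a\|\Lambda_{a\cdot}\|\to0$ by (A.5). Chebyshev's inequality gives $\Psi^\top M\Lambda=(1-1/m)I+o_p(1)$, and we now condition on $M$ too. Define
$$\Lambda'=\Lambda(\Psi^\top M\Lambda)^{-1},\qquad \Gamma=I-\Lambda'\Psi^\top M,\qquad y_s=\Gamma Le_s,\qquad f_s=\Psi^\top Mz_s/\sqrt p .$$
Since $\Gamma\Lambda=0$, direct substitution gives
$$r_s^{(l)}=y_s-D_lf_s,\qquad D_l=\sqrt p\,\Gamma(\Lambda_l-\Lambda)(\Psi^\top M\Lambda_l)^{-1}.\tag{A.6}$$

Set $D_l$ to zero outside the event on which the events of Theorem 2.1 hold for $\hat P_l$ and $\hat Q_l$, $\|\hat P_l-P\|_F^2\le1/p_2$, and $\|(\Psi^\top M\Lambda_l)^{-1}\|\le3$. By (2.2), this changes the estimators with probability $o(1)$. The $D_l$ are independent of each other and of the main block. We claim that
$$\mathbb E\|D_l^\top x\|^2\lesssim\|x\|^2/T\qquad\text{for all }x\in\mathbb R^p.\tag{A.7}$$
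Indeed, for $\|\Xi\|_F=1$, the vector $(\Lambda_l-\Lambda)^\top\operatorname{Vec}(\Xi)$ is the vectorization of
$$(\hat P_l-P)^\top\Xi Q+P^\top\Xi(\hat Q_l-Q)+(\hat P_l-P)^\top\Xi(\hat Q_l-Q).$$
On the event just described, the first two terms have second moments $\lesssim1/(Tp)$ by (2.2). The third has second moment $\lesssim p_2^{-1}\cdot p_2/(Tp)$. This proves (A.7).

Put $\kappa_s=(1+\|F_s\|)/\sqrt T$, so that $\sum_s\kappa_s^2\lesssim1$ and $\max_s\kappa_s\to0$. Because $\Gamma L-I=(L-I)-\Lambda'\Psi^\top ML$ has uniformly small rows, for every fixed $q$,
$$\max_{s,a}\|y_{s,a}-e_{s,a}\|_{L^q}\to0,\qquad \|f_s-\mathbb Ef_s\|_{L^q}\lesssim p^{-1/2},\qquad \|f_s\|_{L^q}\lesssim\sqrt T\kappa_s.\tag{A.8}$$

Let $\phi$ have degree at most $2m$ and bounded coefficients. Then
$$\phi^\circ(y-d_1,\dots,y-d_{2m})=\sum_{\mathcal S\subseteq[2m]}(-1)^{|\mathcal S|}\frac{(2m-|\mathcal S|)!}{(2m)!}\,\phi^{(|\mathcal S|)}(y)\prod_{l\in\mathcal S}d_l .$$
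To see this, note that both sides are symmetric and affine in each $d_l$, and that they agree when all $d_l$ are equal, by Taylor's formula. Hence $w^\top\phi_s^\circ$ equals $w^\top\phi(y_s)$ plus a fixed linear combination of the terms
$$\Theta_{s,\mathcal S}=\sum_aw_a\,\phi^{(|\mathcal S|)}(y_{s,a})\prod_{l\in\mathcal S}(D_lf_s)_a,\qquad \mathcal S\ne\emptyset .$$
Condition on the main block. Apply (A.7) to one $D_l$ with a general vector, and then to each remaining $D_l$ with coordinate vectors. By independence,
$$\mathbb E(\Theta_{s,\mathcal S}^2\mid\text{main block})\lesssim(\|f_s\|^2/T)^{|\mathcal S|}\sum_aw_a^2\,\phi^{(|\mathcal S|)}(y_{s,a})^2 .$$
Hölder's inequality and (A.8) give
$$\|\Theta_{s,\mathcal S}\|_{L^2}\lesssim\kappa_s^{|\mathcal S|}\|w\|.\tag{A.9}$$

Take $w=(1/p,\dots,1/p)^\top$ and $\phi(x)=x^k$. Then (A.9), (A.8) and (A.1) give $\hat\mu_k-\mu_k=o_p(1)$ for $k\le2m$. The inverse in (3.2) has norm at most $m$. It follows that
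$$\hat\phi-\phi_m\ \text{ has coefficients }o_p(1),\qquad \hat\sigma^2-\operatorname{Var}\psi_m(\varepsilon)=o_p(1).\tag{A.10}$$

**Lemma A.3.** Let $w,x$ be bounded non-random vectors with $Mw=w$ and $Mx=0$. Put $\zeta_s=x^\top Le_s$. For $s\in[n]$, let
$$\alpha_s=\alpha_s^0+(Tp)^{-1/2}(\zeta_s-\langle\zeta_s\rangle),$$
where the $\alpha_s^0$ are non-random, $\sum_s\alpha_s^0=0$ and $\sum_s(\alpha_s^0)^2\lesssim1$. Then
$$\sum_s\alpha_s\,w^\top\phi_s^\circ-\sum_s\alpha_s^0\,w^\top\phi^c(e_s)$$
is $O_p(1)$, and it is $o_p(1)$ if $\mathbb E\phi'(\varepsilon)=0$.

*Proof.* Put $\bar\alpha_s=|\alpha_s^0|+(Tp)^{-1/2}$, so that $\|\alpha_s\|_{L^q}\lesssim\bar\alpha_s$ and $\sum_s\bar\alpha_s^2\lesssim1$. Write $\pi=|\mathbb E\phi'(\varepsilon)|$.

*Terms with $|\mathcal S|\ge2$.* By (A.9),
$$\mathbb E\Big|\sum_s\alpha_s\Theta_{s,\mathcal S}\Big|\lesssim\sum_s\bar\alpha_s\kappa_s^2\lesssim\max_s\kappa_s\to0 .$$

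*Terms with $\mathcal S=\{l\}$.* Their sum over $s$ is $\sqrt T\sum_aw_a(D_l)_{a\cdot}^\top\eta_a$, where
$$\eta_a=T^{-1/2}\sum_s\alpha_s\phi'(y_{s,a})f_s .$$
By (A.7), its second moment is $\lesssim\max_a\mathbb E\|\eta_a\|^2$. In $\eta_a$, replace $\alpha_s$ by $\alpha_s^0$, then $y_{s,a}$ by $e_{s,a}$, then $f_s$ by $\mathbb Ef_s$. By (A.8), the three changes have $L^2$ norms $O(p^{-1/2})$, $o(1)\sum_s\bar\alpha_s\kappa_s$ and $O(p^{-1/2})$, uniformly in $a$. What remains has mean $O(\pi)$ and, by (A.1), variance $\lesssim\sum_s\bar\alpha_s^2\kappa_s^2\to0$.

*The leading term with weights $\alpha_s^0$.* Put $\mathcal Y_s=w^\top\phi(y_s)$. By Lemma A.2, $\mathcal Y_s-w^\top\phi(\Gamma e_s)$ has standard deviation $o(1)$.

We have $(\Gamma e_s)_a=e_{s,a}-\Lambda_{a\cdot}'^{\top}\xi_s$, where $\xi_s=\Psi^\top Me_s$ has bounded moments. Expand $w^\top\{\phi(\Gamma e_s)-\phi(e_s)\}$ in powers of $\xi_s$. The linear term is
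$$-\Big\{\sum_aw_a\phi'(e_{s,a})\Lambda'_{a\cdot}\Big\}^\top\xi_s .$$
The sum in braces has independent summands, mean $O(\pi)$, and centred $L^4$ norm $\lesssim\max_a\|\Lambda'_{a\cdot}\|\to0$. The higher terms have $L^2$ norm
$$\lesssim\sum_a|w_a|\,\|\Lambda'_{a\cdot}\|^2\le\|w\|\,\|\Lambda'\|_F\max_a\|\Lambda'_{a\cdot}\|\to0 .$$
Thus $\mathcal Y_s-w^\top\phi^c(e_s)$ has standard deviation $O(\pi)+o(1)$. Its mean does not depend on $s$, and $\sum_s\alpha_s^0=0$. By (A.1), its sum with weights $\alpha_s^0$ has $L^2$ norm $O(\pi)+o(1)$.

*The leading term with the random weights.* With $\mathcal Y_s^c=\mathcal Y_s-\mathbb E\mathcal Y_s$, this term is
$$(Tp)^{-1/2}\Big\{\sum_s\zeta_s\mathcal Y_s^c-n\langle\zeta_s\rangle\langle\mathcal Y_s^c\rangle\Big\}.$$
Lemma A.2 with $N'=0$ gives $\|\mathcal Y_s^c\|_{L^2}\lesssim1$. Hence $n\langle\zeta_s\rangle\langle\mathcal Y_s^c\rangle=O_p(1)$, which is negligible.

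Also $\|\mathcal Y_s^c\|_{L^6}\lesssim\sum_a|w_a|\lesssim\sqrt p$, so interpolation gives $\|\mathcal Y_s^c\|_{L^3}\lesssim p^{1/4}$. By Hölder's inequality and (A.1),
$$\operatorname{Var}\Big\{(Tp)^{-1/2}\sum_s\zeta_s\mathcal Y_s^c\Big\}\lesssim p^{-1}\max_s\|\zeta_s\|_{L^6}^2\|\mathcal Y_s^c\|_{L^3}^2\lesssim p^{-1/2}.$$

It remains to bound the mean. Replace $L$ by $c_0I$ in both $\zeta_s$ and $\mathcal Y_s$. The first then depends only on cells with $M_a=0$, and the second only on cells with $M_a=1$, so they are independent. By Lemma A.2, the replacement changes each by a variable with standard deviation $O(\delta)$. Therefore $|\operatorname{Cov}(\zeta_s,\mathcal Y_s)|\lesssim\delta$. The mean is $O(\delta\sqrt{T/p})$, which is $o(1)$ by (3.1). ∎

By (A.1), $\sum_s\alpha_s^0w^\top\phi^c(e_s)=O_p(1)$. Apply Lemma A.3 to each monomial and to $\phi_m$, and use (A.10) and linearity in $\phi$. This gives
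$$\sum_s\alpha_s\,w^\top\hat\phi_s^\circ=\sum_s\alpha_s^0\,w^\top\phi_m^c(e_s)+o_p(1).\tag{A.11}$$

### A.5 Proof of Theorem 3.2

We keep the conditioning of Section A.4. By (A.1), a sum $\sum_s\alpha_sw^\top\psi^c(e_s)$ with bounded non-random $\alpha,w$ and bounded $\operatorname{Var}\psi(\varepsilon)$ changes by $o_p(1)$ when $\alpha$ or $w$ changes by $o(1)$ in Euclidean norm. We use this fact repeatedly.

*Step 1: the linear estimators.* We have $\hat R-RH_R=\sqrt{p_1}\hat U^{1/2}(\hat P-P)$. Apply (2.3) with $x$ the $i$th column of $\hat U^{1/2}$. Here $x^\top P=R_{i\cdot}^\top H_R/\sqrt{p_1}\to0$. Using (A.5) and the form of $\Omega_1$, we get
$$H_R^{-\top}\hat R_{i\cdot}-R_{i\cdot}=\frac{\Sigma_1^{-1}}{np_2}\sum_{s\le n}F_sC^{*\top}E_s^{*\top}(U^{1/2})_{\cdot i}+o_p\big((Tp_2)^{-1/2}\big).$$
The columns are symmetric. Next, $\hat F_s=G_s+A^\top N_sB/\sqrt p$. This gives $\hat\Omega_k=\Omega_k+o_p(1)$ for $k=1,2$, and
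$$\sqrt p\,(H_R\hat F_tH_C^\top-F_t)=R^{*\top}E_t^*C^*/\sqrt p+o_p(1).$$
Let $\mathcal D$ multiply the first two blocks of a vector by $T/n$ and leave the third unchanged. We have shown that
$$\hat{\mathcal E}=\mathcal D\sum_{s\le n}\sum_a\lambda_{s,a}e_{s,a}+o_p(1).\tag{A.12}$$

*Step 2: the corrections.* In $\langle\Phi_sB\check F_s^\top\rangle$, move the time centring from $\Phi_s$ to $\check F_s$. Note that
$$\operatorname{Vec}(\check F_s)=\{I+o(1)\}\operatorname{Vec}(G_s)+m\Psi^\top(I-M)Le_s/\sqrt p ,$$
where the $o(1)$ matrix does not depend on $s$. Each entry of $\sqrt{Tp_2}\,\hat\Omega_1(\tilde R-\hat R)_{i\cdot}$ is therefore a sum of $k_2$ expressions of the form (A.11). In each of them:

- $w$ is $M$ applied to the Kronecker product of a column of $B$ and the $i$th column of $\hat U^{1/2}$;
- $\alpha_s$ is $\sqrt T/n$ times an entry of $\check F_s-\langle\check F_s\rangle$;
- $x$ is a column of $(mT/n)(I-M)\Psi$.

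Since $\langle G_s\rangle\to0$, the vector $\alpha^0$ is within $o(1)$ of $\sqrt T/n$ times the corresponding entries of $G_s$. The column loadings are treated in the same way.

For $\tilde F_t-\hat F_t$, use (A.11) with $x=0$, $\alpha_s=1\{s=t\}-1/n$, and $w$ a column of $M\Psi$.

In each case the correction equals the leading term of Step 1 with $e_s$ replaced by $M\phi_m^c(e_s)$, up to a negligible remainder. Hence
$$\tilde{\mathcal E}=\mathcal D\sum_{s\le n}\sum_a\lambda_{s,a}\{e_{s,a}+M_a\phi_m^c(e_{s,a})\}+o_p(1).\tag{A.13}$$

*Step 3: letting $m$ grow.* By Assumptions 2.1 and 2.2,
$$\sum_{s,a}\lambda_{s,a}\lambda_{s,a}^\top\to I,\qquad \max_{s,a}\|\lambda_{s,a}\|\to0.\tag{A.14}$$
The diagonal blocks and the maximum are immediate. The $(1,2)$ block is $O(p^{-1/2})$, because $\sum_{i'}(U^{1/2})_{ii'}R^*_{i'\cdot}=R_{i\cdot}$ and its column counterpart $C_{j\cdot}$ are bounded. The $(1,3)$ and $(2,3)$ blocks involve only date $t$, and are $O(\|F_t\|/\sqrt T)=o(1)$ by Cauchy–Schwarz.

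From here on, constants do not depend on $m$. Averaging also over $M$, we have
$$\|\mathcal D-I\|\le\frac2m,\qquad \sum_{s>n}\sum_a\|\lambda_{s,a}\|^2\lesssim\frac1m+o(1),\qquad \mathbb E\sum_{s,a}(1-M_a)\|\lambda_{s,a}\|^2\lesssim\frac1m .$$
Lemma A.1 gives $\operatorname{Var}\phi_m(\varepsilon)\le4$. By (A.1), the sums in (A.12) and (A.13) differ from $\mathcal L(\mathrm{id})$ and $\mathcal L(\psi_m)$ by $O(m^{-1/2})+o(1)$ in $L^2$, given the factors.

Index the sequence of models by $N$. Let $d_N(m)$ be the expectation of the minimum of one and the sum of:

- $\|\hat{\mathcal E}-\mathcal L(\mathrm{id})\|$ and $\|\tilde{\mathcal E}-\mathcal L(\psi_m)\|$;
- $|\hat\sigma^2-\operatorname{Var}\psi_m(\varepsilon)|$;
- the norms of the errors in the remaining consistency claims of part 1.

We have proved that $\limsup_Nd_N(m)\le cm^{-1/2}$ for each fixed $m$. The bound holds along every sequence satisfying the assumptions, so it also holds for the supremum over a family as described after the theorem.

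Choose $N_2<N_3<\cdots$ such that $d_N(m)\le2cm^{-1/2}$ for $N\ge N_m$, and put $\bar m=\max\{m:N_m\le N\}$. If $m\to\infty$ and $m\le\bar m$, then $d_N(m)\to0$. For fixed $\nu$, Lemma A.1 and (A.1) give $\mathcal L(\psi_m)-\mathcal L(\psi^*)=o_p(1)$ and $\operatorname{Var}\psi_m(\varepsilon)\to1/\mathcal I$. This proves part 1.

*Step 4: limit laws.* Under serial independence, and given the factors, $\mathcal L(\psi^*)$ is a weighted sum of i.i.d. centred variables with variance $1/\mathcal I$. By (A.14), Lindeberg's condition holds. The same argument applies to $\mathcal L(\mathrm{id})$. The factor block involves a single date, so it needs no serial independence. This proves part 2.

For part 3, write
$$\tilde S_{t,ij}=(H_R^{-\top}\tilde R_{i\cdot})^\top(H_R\tilde F_tH_C^\top)(H_C^{-\top}\tilde C_{j\cdot}).$$
Expanding the product gives $\tilde S_{t,ij}-S_{t,ij}=\omega\,\mathbf c^\top\tilde{\mathcal E}+O_p(\epsilon^2)$. Here $\epsilon^2=(Tp_1)^{-1}+(Tp_2)^{-1}+p^{-1}$, and $\mathbf c$ is the unit vector defined by
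$$\omega\mathbf c=\Big(\sqrt{\tfrac{u_{ii}}{Tp_2}}\,\Sigma_1^{-1/2}F_tC_{j\cdot};\ \ \sqrt{\tfrac{v_{jj}}{Tp_1}}\,\Sigma_2^{-1/2}F_t^\top R_{i\cdot};\ \ p^{-1/2}\,C_{j\cdot}\otimes R_{i\cdot}\Big).$$
The conditions of part 3 give $\epsilon=O_p(\omega)$, and $\mathbf c$ is non-random given the factors. The conditional limit law of $\mathcal L(\psi^*)$ completes the proof. ∎

### A.6 Proof of Theorem 3.3

Under $\mathbb P_h$, the entries of $U^{-1/2}X_sV^{-1/2}$ are independent, and their locations are shifted by amounts $d_{s,a}$. The part of $d_{s,a}$ that is linear in $h$ is $h^\top\lambda_{s,a}$. For bounded $h$, the products of two or three perturbations have total Euclidean norm
$$O\big((Tp)^{-1/2}(1+\max_s\|F_s\|)\sqrt T\big)\ \text{ at most, and in fact }\ O\big((Tp)^{-1/2}(\textstyle\sum_s\|F_s\|^2/T)^{1/2}\big)=o(1).$$
To check the latter bound: the product of the two loading perturbations contributes $(T\sqrt p)^{-1}(\sum_s\|F_s\|^2)^{1/2}$, and each product involving the factor perturbation contributes $O((Tp)^{-1/2})$. By (A.14), $\sum d_{s,a}^2=\|h\|^2+o(1)$ and $\max|d_{s,a}|\to0$.

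For a density with finite Fisher information and shifts satisfying these two conditions, the log-likelihood ratio equals $\sum d_{s,a}\varsigma(e_{s,a})-\frac12\mathcal I\sum d_{s,a}^2+o_p(1)$ (Hájek and Šidák, 1967, Section VI.2). Hence, under $\mathbb P_0$ and for every bounded sequence $h$,
$$\log\frac{d\mathbb P_h}{d\mathbb P_0}=\mathcal I\,h^\top\mathcal L(\psi^*)-\tfrac12\mathcal I\|h\|^2+o_p(1),\qquad \mathcal L(\psi^*)\xrightarrow{d}\mathcal N(0,\mathcal I^{-1}I).$$
The experiments are thus locally asymptotically normal with information $\mathcal I\cdot I$. In such experiments, the Hájek–Le Cam theorem bounds the local minimax risk for a linear function of $h$ from below by the risk of the same function of $\mathcal Z$ (van der Vaart and Wellner, 1996, Theorem 3.11.5). This gives the stated inequality.

By Theorem 3.2(1) and Le Cam's third lemma, $\tilde{\mathcal E}-h\xrightarrow{d}\mathcal N(0,\mathcal I^{-1}I)$ under $\mathbb P_h$ for every bounded sequence $h$. This gives equality.

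Finally, the change in $S_{t,ij}/\omega$ is $\mathbf c^\top h+o(1)$, uniformly over bounded $h$. Rotate $h$ so that $\mathbf c$ becomes the first coordinate vector. The information matrix is unchanged, and the same theorem applies. ∎
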